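# Eigenvector dynamics in the GOE: bounded perturbations of any rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the overlap distance between the $P$ lowest eigenvectors of an $N\times N$ GOE matrix $H_0$ and the $Q\ge P$ lowest eigenvectors of $H_0+V$, when levels $P$ and $Q$ lie in the bulk. The perturbation $V$ is deterministic, traceless and bounded, of any rank, with phase shifts uniformly smaller than $\pi/2$ in absolute value ($\|V\|\le1$ suffices). The logarithm of the overlap determinant is given by a sum of squared phase shifts times an explicit logarithm, with an error $O(\operatorname{Tr}V^2+\sqrt{\ln N})$ that is uniform down to $Q=P$. This joins Anderson's finite rank law to the perturbative formula of Allez and Bouchaud. For smooth statistics of the singular values, we remove the condition on the phase shifts and also treat interior spectral windows.

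---

We know much more about how the eigenvalues of a large matrix respond to a perturbation than about how its eigenspaces do. Two situations show why the second question matters.

In a quantum dot, independent fermions fill the lowest levels of a chaotic Hamiltonian. When the Hamiltonian changes suddenly, the amplitude to remain in the ground state is a determinant of eigenvector overlaps. For a single impurity, Anderson found that it decays as a power of the system size, with an exponent given by squared phase shifts [1]. A change of shape of the dot, on the other hand, acts weakly on many channels at once.

In risk control, a portfolio built from the low variance modes of a covariance matrix is safe only while the span of these modes is stable. A realistic change of the matrix combines a few strong factors with many weak ones. In both situations one would like a theory that is indifferent to the rank of the perturbation. We develop one for the Gaussian Orthogonal Ensemble (GOE).

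Let $H_0$ have density proportional to $e^{-N\operatorname{Tr}H^2/4}$, with limiting spectral density $\rho(x)=\sqrt{4-x^2}/2\pi$, and let $H_1=H_0+V$. Write $\lambda^\alpha_i$ for the increasing eigenvalues of $H_\alpha$ and $\phi^\alpha_i$ for its eigenvectors. For $P\le Q$, the overlap matrix $G=(\langle\phi^1_j,\phi^0_i\rangle)_{j\le Q,\,i\le P}$ has singular values $s_1,\dots,s_P$. The distance of Allez and Bouchaud [2] is
$$D=-\frac1P\sum_i\ln s_i=-\frac1{2P}\ln\det G^TG .$$
It is defined in the same way for other windows of eigenvectors.

Take an initial window $[a,b]$, a final window $[a-\delta,b+\delta]$, and $V$ equal to $\epsilon$ times an independent GOE matrix. Second order perturbation theory gives [2,3]
$$2PD\approx N\epsilon^2\int_a^b d\lambda\int_{\mu\notin[a-\delta,b+\delta]}d\mu\,\frac{\rho(\lambda)\rho(\mu)}{(\lambda-\mu)^2}.\tag{1}$$
At $\delta=0$, an edge $b$ contributes $N\epsilon^2\rho(b)^2\ln N$; see also [4]. Formula (1) was extended in [5] to $\epsilon\to0$ at any rate, for fixed $\delta>0$.

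Mean squared overlaps are known beyond perturbation theory [5,6], and optimal bounds on individual overlaps are known for general deformations [7]. These results do not control the determinant. Rank one perturbations have exact product or integral formulas [8,9], and the related Hilbert matrix determinants are evaluated in [10]. For a fixed scattering problem, [11,12] obtain smooth statistics of the singular values and a one-sided bound on the determinant. As noted in [12], one very small singular value can invalidate the opposite bound.

We obtain both bounds, for a number of channels between $1$ and $N$. Define $E\le E'$ by $P=N\int_{-2}^E\rho$ and $Q=N\int_{-2}^{E'}\rho$, and put $\delta=E'-E$. Fix $\kappa\in(0,1)$. We assume that $V$ is real symmetric and deterministic, and that
$$\operatorname{Tr}V=0,\qquad\|V\|\le1/\kappa,\qquad|E|,|E'|\le2-\kappa.\tag{2}$$
Removing the trace does not change the eigenvectors. To each eigenvalue $v_k$ of $V$ we attach a phase shift, and to $V$ a width:
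$$\vartheta_k=\arg\Big(1-\frac{Ev_k}2+i\pi\rho(E)v_k\Big),\qquad\Gamma=\frac{\operatorname{Tr}V^2+\sqrt{\ln N}}N .$$
For $\delta>0$, let $\mathsf K_v$ be the operator on $L^2([-2,E],\rho)$ with kernel
$$v^2\int_{\mu>E'}\frac{\rho_v(d\mu)}{(\mu-\lambda)(\mu-\lambda')}.$$
Here $\rho_v$ has density $\rho(\mu)/(1-v\mu+v^2)$, plus an atom of mass $1-v^{-2}$ at $v+1/v$ if $|v|>1$. Our main result is the following.

**Theorem 1.** *Assume (2), and that $Ev_k\le2-\kappa$ for all $k$. Then*
$$\mathbb E\,\Big|2PD-\frac1{\pi^2}\sum_k\vartheta_k^2\,\ln\frac1{\delta+\Gamma}\Big|\le CN\Gamma.\tag{3}$$
*If $\delta\ge\Gamma$, then also*
$$\mathbb E\,\Big|2PD+\sum_k\ln\det(1-\mathsf K_{v_k})\Big|\le N\Gamma\,\varepsilon(\delta/\Gamma).\tag{4}$$
*The constant $C$ and the bounded function $\varepsilon$ depend only on $\kappa$, and $\varepsilon(t)\to0$ as $t\to\infty$.*

The extra hypothesis keeps $|\vartheta_k|$ uniformly below $\pi/2$. It is automatic if $\|V\|\le1$ or $E=0$. It is not needed for smooth statistics. For $g\in C^\infty[0,1]$ with $g(0)=0$, set
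$$I_g(\vartheta)=\frac1{\pi^2}\int_0^\infty g\Big(\frac{\sin^2\vartheta}{\cosh^2t}\Big)dt .$$

**Theorem 2.** *Under (2) alone, with $C$ and $\varepsilon$ depending also on $g$,*
$$\mathbb E\,\Big|\sum_ig(1-s_i^2)-\sum_kI_g(\vartheta_k)\ln\frac1{\delta+\Gamma}\Big|\le CN\Gamma,\tag{5}$$
$$\mathbb E\,\Big|\sum_ig(1-s_i^2)-\sum_k\operatorname{Tr}g(\mathsf K_{v_k})\Big|\le N\Gamma\,\varepsilon(\delta/\Gamma)\qquad(\delta\ge\Gamma).\tag{6}$$

**Corollary 3.** *Let $V$ be as in (2). Consider windows of indices whose quantiles are $[a,b]$ and $[a-\delta_-,b+\delta_+]\subset[-2+\kappa,2-\kappa]$, with $\delta_\pm\ge0$ and $b-a\ge\kappa$.*

*(i) Estimate (5) holds with the sum of the main terms for $(E,\delta)=(a,\delta_-)$ and $(b,\delta_+)$.*

*(ii) Suppose that $\delta_\pm\to\delta>0$, $\|V\|\to0$ and $\operatorname{Tr}V^2\ge\sqrt{\ln N}$. Then (1) holds with $N\epsilon^2=\operatorname{Tr}V^2$, and its relative error tends to zero in probability.*

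***Two illustrations.*** Let $V$ be $v$ times a projector of rank $r\le N/2$, with $|v|\le1$, and let $\vartheta$ be the phase shift of $v$. After removing the trace, (3) gives, in $L^1$,
$$-\ln\det G^TG=\frac{r\vartheta^2}{\pi^2}\ln\frac N{r+Q-P}+O\big(r+\sqrt{\ln N}\big).$$
For fixed $r$ and $Q=P$ this is Anderson's power law. As $r$ grows it crosses over to exponential decay. At $E=0$ and $v=1$, the coefficient per channel is $1/16$, whereas perturbation theory predicts $1/\pi^2$.

For a weak perturbation, the coefficient in (3) is $\rho(E)^2\operatorname{Tr}V^2\,(1+O(\|V\|))$. This is the coefficient of [2], with no randomness required of $V$. The factor $\ln N$ must, however, be replaced by $\ln(1/\Gamma)$. Formula (4) is the nonperturbative form of (1) for $a=-2$. Its relative error vanishes when $\delta/\Gamma\to\infty$ and $\operatorname{Tr}V^2\ge\sqrt{\ln N}$.

The proof has two main steps. Rotation invariance shows that the eigenvectors of $V$ act as separate scattering channels. The monotonicity of spectral projectors then shows that very small singular values are rare.

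We take $V$ diagonal and put $\tau=\operatorname{Tr}V^2$. The symbol $\|\cdot\|_p$ is the $L^p$ norm of a random number or Euclidean vector, and $\|\cdot\|_{\rm HS}$, $\|\cdot\|_{\rm tr}$ are the Hilbert–Schmidt and trace norms. Spectral projectors are written $1(H\le x)$. For complex $z,z',w$ we denote by $y,y',y_w$ the absolute values of the imaginary parts. We often use
$$|\operatorname{Tr}g(T)-\operatorname{Tr}g(T')|\le\|g'\|_\infty\|T-T'\|_{\rm tr}.$$
Theorem 2 is trivial when $\Gamma$ is bounded below, so in proving it we take $\Gamma$ small. Then $N\Gamma\ge\sqrt{\ln N}$ is large.

***A single channel.*** On $L^2(\rho)$, let $h_0$ be multiplication by $x$ and let $h_v=h_0+v|1\rangle\langle1|$. Put $m(z)=\int\rho(x)(x-z)^{-1}dx$, so that $m^2+zm+1=0$, and put $\Lambda=1+vm$. Then
$$(h_v-z)^{-1}1=\Lambda(z)^{-1}(h_0-z)^{-1}1.\tag{7}$$
The spectral measure of $h_v$ in the cyclic vector $1$ is therefore $\rho_v$. In the two spectral representations, $Z_v=1(h_v>E')1(h_0\le E)$ has kernel $v/(\mu-\lambda)$. Thus $\mathsf K_v=Z_v^*Z_v$.

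**Lemma 4.** *Let $|v|\le1/\kappa$ have phase shift $\vartheta$.*

*(a) For $0<\delta\le4$, $\operatorname{Tr}g(\mathsf K_v)=I_g(\vartheta)\ln(1/\delta)+O(v^2)$.*

*(b) If $Ev\le2-\kappa$, then $\|1(h_v\le x)-1(h_0\le x)\|\le1-c$ for $|x-E|\le c$. In particular $\|\mathsf K_v\|\le1-c$.*

*Proof.* (a) We follow the computation of [12], keeping track of the error. We may assume $\delta<d=\kappa/4$. Restrict $\mu-E$ and $E-\lambda$ to $[\delta,d]$, then replace the two densities by their values at $E$. Each step changes $Z_v^*Z_v$ or $Z_vZ_v^*$ by $O(v^2)$ in trace norm, because the densities are Lipschitz near $E$.

We have $\sin^2\vartheta=\pi^2v^2\rho(E)\rho_v(E)$. In logarithmic variables the resulting operator is thus $\chi S\chi$. Here $\chi$ is the indicator of an interval of length $\ln(d/\delta)$, and $S$ is convolution with $|\sin\vartheta|/(2\pi\cosh(t/2))$, whose symbol is $|\sin\vartheta|/\cosh\pi\xi$. Taylor's formula in an eigenbasis of $\chi S\chi$ gives the inequality of [13],
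$$|\operatorname{Tr}g((\chi S\chi)^2)-\operatorname{Tr}\chi g(S^2)\chi|\le C\|\chi S(1-\chi)\|_{\rm HS}^2\le Cv^2 .$$
The second trace equals $I_g(\vartheta)\ln(d/\delta)$.

(b) For $z=x+it$ we have $\operatorname{Re}m=-x|m|^2/(1+|m|^2)$ and $|m|\le1$. Hence $\operatorname{Re}\Lambda\ge c$ for all real $t$. Put $\pi_v=1(h_v\le x)$ and
$$\mathcal F_vu(t)=\langle1,(h_v-x-it)^{-1}u\rangle .$$
Then $\mathcal F_0=\Lambda\mathcal F_v$. The map $\mathcal F_0:L^2(\rho)\to L^2(\mathbb R)$ is bounded by Hilbert's inequality.

Suppose $\pi_vu=0$. Then $\mathcal F_vu$ and $\mathcal F_0\pi_0u$ are Fourier transforms of functions on opposite half-lines, so they are orthogonal. Consequently
$$c\|\mathcal F_vu\|^2\le\operatorname{Re}\langle\mathcal F_vu,\mathcal F_0(1-\pi_0)u\rangle,$$
and $\|\mathcal F_vu\|\le C\|(1-\pi_0)u\|$. For $u'=\pi_0u'$,
$$\langle u',u\rangle=\int_0^\infty\langle e^{s(h_0-x)}u',(h_v-h_0)e^{-s(h_v-x)}u\rangle\,ds .$$
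By Plancherel's formula this is at most $C\|u'\|\|\mathcal F_vu\|$ in modulus. Thus $\|\pi_0u\|\le C\|(1-\pi_0)u\|$, which gives $\|\pi_0(1-\pi_v)\|\le1-c$. The same argument bounds $\|(1-\pi_0)\pi_v\|$. The norm $\|\pi_v-\pi_0\|$ is the larger of the two. ∎

We compare the random matrices with $\hat H_0=\bigoplus_kh_0$ and $\hat H_1=\bigoplus_kh_{v_k}$. Equivalently, $\hat H_1=\hat H_0+|1\rangle\langle1|\otimes V$ on $L^2(\rho)\otimes\mathbb R^N$. A hat on an expression means that $H_\alpha$ is replaced by $\hat H_\alpha$, and the basis vector $e_k$ by $1\otimes e_k$.

***A local law.*** Let $R_\alpha(z)=(H_\alpha-z)^{-1}$, $\sigma_\alpha=N^{-1}\operatorname{Tr}R_\alpha$ and $\Lambda_k=1+v_km$. For fixed $c_*>0$, let $\mathcal D$ be the set where $y\ge\Gamma/2$ and either $|\operatorname{Re}z|\le2-c_*$ or $y\ge c_*$. On $\mathcal D$ we have $|\operatorname{Im}(z+m)|\ge4c_0$ for some $c_0\in(0,1/4]$. Since $\Lambda_k=1-v_k/(z+m)$, also $c\le|\Lambda_k|\le C$.

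**Lemma 5.** *For fixed $p$, small enough $\Gamma$ and $z\in\mathcal D$,*
$$\|(R_\alpha)_{kl}-(\hat R_\alpha)_{kl}\|_p\le\frac C{1+y}\sqrt{\Gamma/y}.$$
*Here $(\hat R_0)_{kl}=\delta_{kl}m$ and $(\hat R_1)_{kl}=\delta_{kl}m/\Lambda_k$. In particular, $\|(R_\alpha)_{kl}\|_p\le C/(1+y)$ and $\|R_\alpha e_k\|_p\le Cy^{-1/2}$.*

*Proof.* This is the usual bootstrap [14], arranged so that no logarithm is lost. It suffices to treat $R=R_1$ and $\operatorname{Im}z>0$. Let $R'$ be the resolvent with index $k$ removed, and let $\mathbf x$ be the removed column. Then $|\sigma-N^{-1}\operatorname{Tr}R'|\le1/(Ny)$, and Schur's formula gives
$$R_{kk}=\frac{1-\Upsilon_kR_{kk}}{v_k-z-\sigma},\qquad Re_k=R_{kk}(e_k-R'\mathbf x),\tag{8}$$
with $\Upsilon_k=(H_0)_{kk}+\sigma-\mathbf x^TR'\mathbf x$.

Let $\mathcal G_z$ be the event $\{\operatorname{Im}(z+\sigma)\ge c_0,\ |\sigma|\le1/c_0\}$. It is certain if $y\ge c_0$. We claim that $\|1_{\mathcal G_z}R_{kk}\|_p\le C/(1+y)$, which is clear for $y\ge c_0/2$. For smaller $y$, condition on the minor and write
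$$|R_{kk}|^{-1}\ge\operatorname{Im}\mathbf x^TR'\mathbf x=\sum_i b_i\xi_i^2 ,$$
with independent standard Gaussians $\xi_i$ and $0\le b_i\le1/(Ny)$. The event $\mathcal G_z$ implies $\sum b_i\ge c_0/4$. The Laplace transform of the sum is then at most $(1+2t/Ny)^{-c_0Ny/8}$. This bounds its negative moments and proves the claim. The same argument applies to $R'_{ll}$.

Moment bounds for Gaussian quadratic forms now give $\|1_{\mathcal G_z}\Upsilon_kR_{kk}\|_p\le C(Ny)^{-1/2}$. Average (8) over $k$, using $\sum v_k=0$. On $\mathcal G_z$ we obtain
$$(\sigma-m)(\sigma+z+m)=1+z\sigma+\sigma^2=O\Big(\frac\Gamma{1+y}\Big)+O_{L^p}\big((Ny)^{-1/2}\big).$$
The second factor on the left has modulus at least $c_0$, so $\sigma-m$ obeys the same bound.

Halving $y$ changes $\operatorname{Im}\sigma$, $|\sigma|$, $|R_{kk}|$ and $|R'_{ll}|$ by at most a factor $2$. Hence $|\sigma-m|\le c_0$ at $z+iy$ implies $\mathcal G_z$. By Markov's inequality,
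$$\mathbb P(\mathcal G_z^c)\le\mathbb P(\mathcal G_{z+iy}^c)+C_q(Ny)^{-q},$$
and iteration gives $\mathbb P(\mathcal G_z^c)\le C_q(Ny)^{-q}$ for each fixed $q$.

Decomposing according to the first $j$ for which $\mathcal G$ holds at height $2^jy$ removes the indicator from the bounds on $R_{kk}$ and $R'_{ll}$. The diagonal estimate follows from (8). So does the off-diagonal one, since $(R'\mathbf x)_l$ is conditionally Gaussian with variance $\operatorname{Im}R'_{ll}/(Ny)$. Finally, $|Re_k|^2=\operatorname{Im}R_{kk}/y$. ∎

***Rotation invariance.*** Adding up errors channel by channel would cost $\sum|v_k|$, which can be much larger than $\tau$. We gain a second power of $V$ by differentiating the rotation invariance, a device used for sums of random matrices in [15].

Let $M(H_0,V)$ be a smooth matrix function that is equivariant under simultaneous orthogonal conjugation. Let $\partial_{kl}$ differentiate $V$ in the direction $S_{kl}=e_ke_l^T+e_le_k^T$. The function $\mathbb EM$ is equivariant in $V$, so a rotation in the $(k,l)$ plane gives
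$$\mathbb E(M_{kk}-M_{ll})=(v_k-v_l)\,\mathbb E\,\partial_{kl}M_{kl}.$$
Because $\operatorname{Tr}V=0$, it follows that
$$\mathbb E\operatorname{Tr}VM=\sum_{k\ne l}w_{kl}\,\mathbb E\,\partial_{kl}M_{kl},\qquad w_{kl}=\frac{(v_k-v_l)^2}{2N},\qquad\sum w_{kl}=\tau.\tag{9}$$

Apply this to $M=\operatorname{Im}R_0(z')\,V\operatorname{Im}R_1(z)$, with $z,z'\in\mathcal D$ in the upper half-plane. We have $\partial_{kl}R_1=-R_1S_{kl}R_1$ and
$$R_0(z')VR_1(z)=R_0(z')-R_1(z)+(z-z')R_0(z')R_1(z).$$
Lemma 5 then gives $\mathbb E\operatorname{Tr}VM\le C\tau|z-\bar z'|/\sqrt{yy'}$. We use two consequences. Taking $z=z'$,
$$\mathbb E\|R_1(z)-R_0(z)\|_{\rm HS}^2\le C\tau/y^2.\tag{10}$$
For $|E_0|,|E_1|\le2-\kappa/2$ and $y,y'\ge\Gamma$,
$$\mathbb E\big\|1(|H_1-E_1|\le y)\,V\,1(|H_0-E_0|\le y')\big\|_{\rm HS}^2\le C\tau\sqrt{yy'}\,(|E_1-E_0|+y+y').\tag{11}$$
The hatted version of (11) also holds, since its left side is at most $C\tau yy'$.

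***Decoupling of the channels.*** Fix $L\ge1$. In this part constants may depend on $L$, and $\Gamma\le c(L)$. Let $\omega\ge\Gamma$, $|E_0|,|E_1|\le2-\kappa/2$ and $|E_1-E_0|\le L\omega$. Define
$$F_1(x)=\frac1{1+e^{-\pi(x-E_1)/\omega}},\qquad F_0(x)=\frac1{1+e^{\pi(x-E_0)/\omega}} .$$
Put $B=F_1(H_1)-F_1(H_0)$ and $T=B\Theta B$, where $\Theta$ is either $1$ or $F_0(H_0)^2$. The poles of $F_1$ are $z_n=E_1+in\omega$ with $n$ odd, and each has residue $\omega/\pi$. Hence
$$B=-\frac\omega\pi\sum_nR_1(z_n)VR_0(z_n),\qquad\partial_{kl}B=-\frac\omega\pi\sum_nR_1(z_n)S_{kl}R_1(z_n).\tag{12}$$

**Lemma 6.** *Let $W$ be a product of $j$ factors $B$ or $\Theta$, and let $z,z'$ be poles of $F_1$. For $\alpha,\beta\in\{0,1\}$,*
$$\big\|(R_\alpha(z)WR_\beta(z'))_{kl}-(\hat R_\alpha(z)\hat W\hat R_\beta(z'))_{kl}\big\|_1\le\frac{C^{j+1}}{\sqrt{yy'}}\Big(\frac\Gamma{y\vee y'}\Big)^{1/4}.$$

*Proof.* Let $d(w)=R_1(w)e_l-R_0(w)e_l/\Lambda_l(w)$. Its hatted version vanishes by (7). The column $\mathbf x$ is the same for $H_0$ and $H_1$, so (8) gives
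$$d=(R_1)_{ll}(R_0'-R_1')\mathbf x+\big((R_1)_{ll}-(R_0)_{ll}/\Lambda_l\big)(e_l-R_0'\mathbf x).$$
Each $R_\alpha-R'_\alpha$ has rank one and norm at most $2/y_w$. By (10), Lemma 5 and Hölder's inequality,
$$\|d(w)\|_{3/2}\le C\Gamma^{1/2}/y_w\le C\Gamma^{1/4}y_w^{-3/4}.\tag{13}$$

Let $\mathcal S$ be the region $y_w\le\omega/2+|\operatorname{Re}w-E_1|/(4L)$. The functions $F_0,F_1$ are bounded and analytic there. The boundary $\mathcal C$ of $\mathcal S$ lies in $\mathcal D$ for a suitable $c_*$, and $|w-z_n|\ge c(y_w+|n|\omega)$ on $\mathcal C$. For $u$ analytic on $\mathcal S$ and $O(|w|^{-1/2})$ at infinity, put
$$\Phi u=u(H_0)e_l=-\frac1{2\pi i}\oint_{\mathcal C}u(w)R_0(w)e_l\,dw,\qquad|u|_*=\int_{\mathcal C}|u(w)|\,y_w^{-3/4}|dw| .$$
We regard $u$ as a vector in channel $l$. We repeatedly use
$$\int_0^\infty \frac{t^{-3/4}}{t+y}\,dt=Cy^{-3/4}$$
and its Riemann sums. For instance, $|(\cdot-z_n)^{-1}|_*\le C(|n|\omega)^{-3/4}$.

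The operator $\hat\Theta$ is bounded for $|\cdot|_*$, and $\Theta\Phi=\Phi\hat\Theta$. The operator $\hat B$ preserves the same class of functions and is also bounded for $|\cdot|_*$. Indeed,
$$\hat Bu(x)=-\frac\omega\pi\sum_n\frac{v_l\,\langle1,(h_0-z_n)^{-1}u\rangle}{\Lambda_l(z_n)(x-z_n)},\qquad|\langle1,(h_0-z_n)^{-1}u\rangle|\le C\int_{\mathcal C}\frac{|u(w)||dw|}{y_w+|n|\omega}.$$

Next apply the expansion
$$\frac{F_1(x)}{x-w}=\frac{F_1(w)}{x-w}+\frac\omega\pi\sum_n\frac1{(z_n-w)(x-z_n)}$$
to $H_1$ and to $h_{v_l}$. For $w\in\mathcal C$ it yields
$$(B\Phi-\Phi\hat B)\frac1{\cdot-w}=\Lambda_l(w)\Big[(F_1(w)-F_1(H_1))\,d(w)+\frac\omega\pi\sum_n\frac{d(z_n)}{z_n-w}\Big].$$
By (13) and Cauchy's formula, $\|(B\Phi-\Phi\hat B)u\|_{3/2}\le C\Gamma^{1/4}|u|_*$.

Set $u=\hat W\hat R_\beta(z')\hat e_l$. Since $\|B\|,\|\Theta\|\le1$, a telescoping sum gives
$$\|WR_\beta(z')e_l-\Phi u\|_{3/2}\le C^{j+1}\Gamma^{1/4}y'^{-3/4},\qquad|u|_*\le C^{j+1}y'^{-3/4}.$$
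We pair this with $R_\alpha(z)e_k$, whose $L^3$ norm is at most $Cy^{-1/2}$. To compare $e_k^TR_\alpha(z)\Phi u$ with its hatted version, we use, for $w\in\mathcal C$,
$$\|(R_\alpha(z)R_0(w))_{kl}-(\hat R_\alpha(z)\hat R_0(w))_{kl}\|_1\le C\Gamma^{1/4}y^{-1/2}y_w^{-3/4}.$$
For $\alpha=0$ this follows from the resolvent identity and Lemma 5. For $\alpha=1$, first replace $R_0(w)e_l$ by $\Lambda_l(w)R_1(w)e_l$, using (13).

Integrating against $u$ proves the lemma with $y'$ in place of $y\vee y'$. Transposition gives it with $y$. ∎

Write $\ell(y)=1+\ln(y/\Gamma)$.

**Proposition 7.** *We have*
$$\|\operatorname{Tr}B-\operatorname{Tr}\hat B\|_2+\|\operatorname{Tr}g(T)-\operatorname{Tr}g(\hat T)\|_2\le CN\Gamma\,\ell(\omega)^{-2}.$$

*Proof.* Call a *word* a product of boundedly many factors $B$ and $\Theta$, and at most one factor $e^{isT}$. Expanding the exponential extends Lemma 6 to words, with constant $e^{C(1+|s|)}$. Words are contractions, so both entries in the lemma are also $O((yy')^{-1/2})$ in $L^8$. By interpolation, the $L^4$ norm of their difference is at most
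$$\frac C{\sqrt{yy'}}\min\Big\{1,e^{C|s|}\Big(\frac\Gamma{y\vee y'}\Big)^{1/28}\Big\}\le\frac{C(1+|s|)^4}{\sqrt{yy'}\;\ell(y\vee y')^4}.\tag{14}$$

Both traces have the form $\operatorname{Tr}BW$, with $W=1$ or $W=\Theta Bh(T)$. Here $h$ is a compactly supported smooth extension of $g(x)/x$. By Fourier inversion and Duhamel's formula, $W$ is an integral of words, and $\partial_{kl}W$ is an integral of terms $W'(\partial_{kl}B)W''$ with words $W',W''$. The weights decay faster than any power of $|s|$.

By (12), $\operatorname{Tr}BW=\operatorname{Tr}VM$ with
$$M=-\frac\omega\pi\sum_nR_0(z_n)WR_1(z_n).$$
The derivative $\partial_{kl}M_{kl}$ consists of single sums of terms
$$\omega\,(R_0(z_n)WR_1(z_n))_{ki}\,(R_1(z_n))_{jl}$$
and double sums of terms
$$\omega^2\,(R_0(z_n)W'R_1(z_{n'}))_{ki}\,(R_1(z_{n'})W''R_1(z_n))_{jl},$$
where $\{i,j\}=\{k,l\}$. The same formulas hold for the $N\times N$ matrix $\hat M$ of hatted entries. Therefore (14) and Lemma 5 give
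$$\|\partial_{kl}(M-\hat M)_{kl}\|_2\le C\sum_{n\ge n'\ge1}\frac1{nn'(\ell(\omega)+\ln n)^4}\le C\ell(\omega)^{-2}.$$

Let $Y=\operatorname{Tr}V(M-\hat M)$, the difference to be estimated. For $k\ne l$, both $M_{kl}$ and $\partial_{kl}Y$ are single sums of off-diagonal entries covered by (14). For $\partial_{kl}Y$, this is seen by differentiating $\operatorname{Tr}BW$ and using cyclicity. The hatted off-diagonal entries vanish, so both quantities are $O(\ell(\omega)^{-2})$ in $L^2$.

Now apply (9) to $Y(M-\hat M)$:
$$\|Y\|_2^2\le C\tau\big(\ell(\omega)^{-2}\|Y\|_2+\ell(\omega)^{-4}\big).$$
Since $\tau+\sqrt\tau\le CN\Gamma$, the result follows. ∎

We also need to locate the eigenvalues. Let $n_\alpha(x)=\#\{i:\lambda_i^\alpha\le x\}$. For the GOE,
$$\mathbb E\Big(n_0(x)-N\int_{-2}^x\rho\Big)^2\le C\ln N$$
uniformly on compact subsets of $(-2,2)$. This follows from the estimates of Gustavsson and Götze–Tikhomirov and from Forrester–Rains interlacing; see [16, Eqs. (9), (10) and Section 3].

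Take $\omega=\Gamma$ and $E_1=x$. By Lemma 5,
$$\|F_1(H_\alpha)-1(H_\alpha>x)\|_{\rm tr}\le CN\Gamma\operatorname{Im}\sigma_\alpha(x+i\Gamma)=O_{L^2}(N\Gamma).\tag{15}$$
Moreover,
$$\operatorname{Tr}\hat B=-\frac\omega\pi\sum_{n,k}\frac{v_km'(z_n)}{\Lambda_k(z_n)}=O(\tau),$$
because $\sum v_k=0$ and $|m'|\le C(1+y)^{-2}$ on this vertical line. Proposition 7 now gives, for $|x|\le2-\kappa/2$,
$$\Big\|n_\alpha(x)-N\int_{-2}^x\rho\Big\|_2\le CN\Gamma.\tag{16}$$
Hence, for $t\le\kappa/4$, the eigenvalues of index $P,P+1,Q,Q+1$ lie within $t$ of $E$ or $E'$, as appropriate, except with probability $C\Gamma^2/t^2$.

***Sharp windows: proof of Theorem 2.*** Let $\Delta=E_1-E_0\ge\Gamma$, $1\le L\le\Delta/\Gamma$ and $\omega=\Delta/L$. We compare
$$Z=1(H_1>E_1)1(H_0\le E_0)\qquad\text{and}\qquad Z_\omega=BF_0(H_0),$$
with constants independent of $L$. Between eigenvectors of $H_1$ and $H_0$ with eigenvalues $\mu$ and $\lambda$, their entries are those of $V$ multiplied by
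$$\mathsf z=\frac{1(\mu>E_1)1(\lambda\le E_0)}{\mu-\lambda},\qquad\mathsf z_\omega=\frac{F_1(\mu)-F_1(\lambda)}{\mu-\lambda}F_0(\lambda).$$
With $r=\Delta+|\mu-E_1|+|\lambda-E_0|$, we have
$$|\mathsf z|\le\frac1r,\qquad|\mathsf z_\omega-\mathsf z|\le\frac Cr\big(e^{-c|\mu-E_1|/\omega}+e^{-c|\lambda-E_0|/\omega}\big).\tag{17}$$

Where $\mathsf z\ne0$, this is immediate from $r=\mu-\lambda$. Elsewhere, use
$$|\mathsf z_\omega|\le \frac{CF_1(\mu\vee\lambda)F_0(\lambda)}{\omega+|\mu-\lambda|}.$$
Put $u=(E_1-\mu)_++(\lambda-E_0)_+$ if $\mu\ge\lambda$, and $u=\Delta+|\lambda-E_0|$ otherwise. The numerator is at most $Ce^{-cu/\omega}$. Also $r\le|\mu-\lambda|+2u$ and $u\ge\min(|\mu-E_1|,|\lambda-E_0|)$. This proves (17).

For $j\ge0$, let $\chi_j=1(2^j\Delta\le\Delta+|H_0-E_0|<2^{j+1}\Delta)$. Summing (11) over dyadic shells around $E_0$ and $E_1$ gives
$$\mathbb E\|Z\chi_j\|_{\rm HS}^2\le C\tau\sum_{i\ge j}2^{-(i-j)/2}\le C\tau,\qquad\mathbb E\|(Z_\omega-Z)\chi_j\|_{\rm HS}^2\le C\tau\sqrt{\frac{\omega}{2^j\Delta}} .$$
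In the second bound, the exponentials in (17) confine one of $y,y'$ to order $\omega$. Writing $ZZ^T=\sum_jZ\chi_jZ^T$ and using Cauchy–Schwarz,
$$\mathbb E\|ZZ^T-Z_\omega Z_\omega^T\|_{\rm tr}\le C\tau L^{-1/4}.\tag{18}$$
The same holds with hats. Since $Z_\omega Z_\omega^T=T$, Proposition 7 yields
$$\mathbb E|\operatorname{Tr}g(ZZ^T)-\operatorname{Tr}g(\hat Z\hat Z^*)|\le N\Gamma\big(CL^{-1/4}+C_L\,\ell(\Delta/L)^{-2}\big).$$
Taking $L=1$, or letting $L$ grow slowly with $\Delta/\Gamma$, bounds this by $N\Gamma\,\varepsilon(\Delta/\Gamma)$.

Let $\Pi_0,\Pi_1$ project on the $P$ lowest eigenvectors of $H_0$ and the $Q$ lowest of $H_1$. Put $Z_*=(1-\Pi_1)\Pi_0$, so that $\sum_ig(1-s_i^2)=\operatorname{Tr}g(Z_*Z_*^T)$.

For (5), take $E_0=E$ and $E_1=E'+\Gamma$. By (16), $\|Z_*-Z\|_{\rm tr}=O_{L^2}(N\Gamma)$. Lemma 4(a) concludes.

For (6), take $E_1=E'$. The same trace norm bound settles the case $\delta\le64\Gamma$. Otherwise put $\omega=\sqrt{\delta\Gamma}$. Suppose that $\lambda^0_P,\lambda^0_{P+1}$ lie within $\omega$ of $E$, and $\lambda^1_Q,\lambda^1_{Q+1}$ within $\omega$ of $E'$. Then the multiplier of $Z_*-Z$ obeys (17), so (18) applies to $Z_*$ with $L=\sqrt{\delta/\Gamma}$. By Cauchy–Schwarz, the complementary event contributes at most $CN\Gamma\cdot\Gamma/\omega$. ∎

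***Small singular values.*** We now take $P=Q$ and write $s_i=\cos\gamma_i$. Let $\nu(\eta)=\#\{i:\cot\gamma_i\le\eta\}$.

**Proposition 8.** *For every symmetric $V$ and $0<\eta\le1$, $\mathbb E\nu(\eta)\le CN\sqrt\eta$. Under the hypotheses of Theorem 1, there is $\eta_0(\kappa)>0$ such that*
$$\mathbb E\nu(\eta)\le\frac{CN\Gamma}{\ln^2\eta}\qquad(0<\eta\le\eta_0).$$

Integration by parts is a known way to exclude concentration of spectra in free probability [17]. It is effective here because $A=1-\Pi_0-\Pi_1$ is a monotone function of $H_0$.

*Proof. Step 1: monotonicity.* Use the canonical form of two projectors [18]. For each $\gamma_i>0$ there is an invariant plane, with orthonormal basis $q_i\in\ker\Pi_0$, $p_i\in\operatorname{ran}\Pi_0$, on which
$$A=\cos\gamma_i\begin{pmatrix}\cos\gamma_i&\sin\gamma_i\\ \sin\gamma_i&-\cos\gamma_i\end{pmatrix}.$$
Outside these planes $A=\pm1$. Let $\mathcal K$ be the projector on the planes counted by $\nu=\nu(\eta)$.

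For a vector field $X$ on symmetric matrices, Gaussian integration by parts reads
$$\mathbb E\operatorname{div}X=\tfrac N2\,\mathbb E\operatorname{Tr}H_0X.\tag{19}$$
Our fields are bounded. They are $C^1$ away from the matrices for which $H_0$ or $H_1$ has a multiple eigenvalue, a set of codimension two. Their derivatives grow at most like inverse eigenvalue gaps, which the Vandermonde Jacobian makes integrable. So (19) applies to them.

Fix $\alpha$ and drop it from the eigenvalues and eigenvectors. For $k\le P<l$, put
$$T_{kl}=(\phi_k\phi_l^T+\phi_l\phi_k^T)/\sqrt2 .$$
The differential of $-\Pi_\alpha$ has eigenvalue $1/(\lambda_l-\lambda_k)$ on $T_{kl}$, and vanishes on the orthogonal complement of these matrices. For $f\in C^1$ we therefore have
$$\operatorname{div}f(A)=\sum_{\alpha=0,1}\ \sum_{k\le P<l}\frac{\langle T_{kl},Df(A)T_{kl}\rangle}{\lambda_l-\lambda_k}.\tag{20}$$
In an eigenbasis of $A$, the derivative $Df(A)$ multiplies entries by the divided differences $f[s,s']$.

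Put $t_k=|\mathcal K\phi_k|^2$, so that $\sum_{k\le P}t_k=\sum_{l>P}t_l=\nu$. Choose for $f$ the increasing function $\beta(x)=x/\sqrt{x^2+\eta^2}$. Each numerator in (20) is then at least $ct_kt_l/\eta$. Thus (19) gives $\mathbb E(\nu^2/\|H_0\|)\le C\eta N^2$, and the first claim follows by Cauchy–Schwarz.

The first claim implies the second when $\eta\le\Gamma^4$. From now on $\Gamma^4\le\eta\le\eta_0$, so $\Gamma$ is small. Put
$$\omega=\Gamma\eta^{-1/8},\qquad\omega'=\Gamma\eta^{-1/16},$$
so that $\omega'\le\omega\le\sqrt\Gamma$.

Let $\bar E_\alpha=(\lambda^\alpha_P+\lambda^\alpha_{P+1})/2$ and $\zeta=\prod_\alpha\zeta_0((\bar E_\alpha-E)/\omega)$. Here $0\le\zeta_0\le1$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. The gradient of $\bar E_\alpha$ has trace norm $1$. So for $\|X\|\le1$,
$$\mathbb E[\zeta\operatorname{div}X]\le\tfrac N2\,\mathbb E[\zeta\operatorname{Tr}H_0X]+C/\omega.\tag{21}$$

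*Step 2: a field that vanishes where the projectors agree.* Let $\psi(x)=\beta(x)/(1+x\beta(x))$. Direct calculation gives
$$\psi[x,x']+\psi(x)\psi(x')=\frac{\beta[x,x']}{(1+x\beta(x))(1+x'\beta(x'))}.\tag{22}$$
The right side is nonnegative, and at least $c/\eta$ when $|x|,|x'|\le\eta$. Also $|\psi(x)|\le\min(1,1/|x|)$.

Define $f(\cos\gamma)=\sin\gamma\;\psi(\cot\gamma)$. This is an odd $C^1$ function on $[-1,1]$, with $f(\pm1)=0$. With $x_i=\cot\gamma_i$, the addition formulas give
$$f[s_i,-s_j]\cos^2\frac{\gamma_i\pm\gamma_j}2+f[s_i,s_j]\sin^2\frac{\gamma_i\pm\gamma_j}2=\psi[x_i,\pm x_j].$$
The eigenvectors of $A$ in plane $i$ are obtained by rotating $(q_i,p_i)$ through $\gamma_i/2$. Hence, for $T=\sum Y_{ij}(q_ip_j^T+p_jq_i^T)$,
$$\langle T,Df(A)T\rangle=2\sum_{i,j}\Big(\psi[x_i,x_j](Y^{\rm s}_{ij})^2+\psi[x_i,-x_j](Y^{\rm a}_{ij})^2\Big),$$
where $Y^{\rm s},Y^{\rm a}$ are the symmetric and antisymmetric parts of $Y$. Components of $T_{kl}$ involving a vector outside the planes carry the weight $f(1)=0$.

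Put $J=\sum_i\psi(x_i)p_iq_i^T$ and $J_{kl}=\langle\phi_k,J\phi_l\rangle$. For $T_{kl}$ we have $Y_{ij}=\langle q_i,\phi_l\rangle\langle p_j,\phi_k\rangle/\sqrt2$. So (22) gives
$$\langle T_{kl},Df(A)T_{kl}\rangle\ge\frac c\eta\,t_kt_l-J_{kl}^2.\tag{23}$$
For $\alpha=1$ the same holds, using the bases adapted to $\Pi_1$.

Since $0\le s_if(s_i)\le\sin^2\gamma_i$,
$$\operatorname{Tr}H_0f(A)\le\sum_i\sin^2\gamma_i\,\big(\langle q_i,H_0q_i\rangle-\langle p_i,H_0p_i\rangle\big)=\operatorname{Tr}H_0(\Pi_1-\Pi_0).$$
This quantity is nonnegative. It is at most $\operatorname{Tr}V(\Pi_0-\Pi_1)$, because $\Pi_1$ minimizes $\operatorname{Tr}H_1\Pi$ among projectors of rank $P$.

Let $B_\Gamma$ be the matrix $B$ with center $E$ and width $\Gamma$. By (15) and (16),
$$\|\Pi_0-\Pi_1-B_\Gamma\|_{\rm tr}=O_{L^2}(N\Gamma).\tag{24}$$
By (9), (12) and Lemma 5,
$$|\mathbb E\operatorname{Tr}VB_\Gamma|\le C\tau\,\Gamma\sum_n(1+|n|\Gamma)^{-2}\le C\tau .$$
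Therefore (21) gives
$$\mathbb E[\zeta\operatorname{div}f(A)]\le CN^2\omega.\tag{25}$$

*Step 3: the negative term in (23).* We show that, for each $\alpha$,
$$\mathbb E\Big[\zeta\sum_{k\le P<l}\frac{J_{kl}^2}{\lambda_l-\lambda_k}\Big]\le CN^2\omega.\tag{26}$$
Put $\xi_k=(\lambda_k-\bar E_\alpha)/\omega$, $u_k=\operatorname{sgn}\xi_k/(1+|\xi_k|)$ and $X=\sum u_k\phi_k\phi_k^T$. Its divergence is
$$\operatorname{div}X=\sum_{k<l}\frac{u_l-u_k}{\lambda_l-\lambda_k}+\sum_k\frac{\partial u_k}{\partial\lambda_k}.$$
Identity (22), with $\beta$ replaced by $\operatorname{sgn}$, gives
$$\operatorname{div}X\ge\sum_{k\le P<l}\frac{2|u_ku_l|}{\lambda_l-\lambda_k}-\frac1\omega\Big(\sum u_k\Big)^2-\frac1\omega\sum u_k^2 .$$

On the support of $\zeta$,
$$u_k=\operatorname{Re}\frac\omega{\lambda_k-E-i\omega}+O\Big(\operatorname{Im}\frac\omega{\lambda_k-E-i\omega}\Big).$$
By Lemma 5, on this support $\sum u_k$ and $\sum u_k^2$ are $O_{L^2}(N\omega)$. The same is true of $\operatorname{Tr}VX$, because $V$ is diagonal and bounded. It is also true of $\operatorname{Tr}H_\alpha X=\omega\sum u_k\xi_k+\bar E_\alpha\sum u_k$. So (21) yields
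$$\mathbb E\Big[\zeta\sum_{k\le P<l}\frac{|u_ku_l|}{\lambda_l-\lambda_k}\Big]\le CN^2\omega .$$
Since $\|J\|\le1$, this bounds the terms of (26) with $|\xi_k|,|\xi_l|\le1$.

For the other terms, $(\lambda_l-\lambda_k)^{-1}\le2|u_k|/\omega$. Using $\|J\|\le1$ again, their sum is at most $2\omega^{-1}(\sum u_k^2)^{1/2}\|J\|_{\rm HS}$. By (5),
$$\mathbb E\|J\|_{\rm HS}^2\le2\,\mathbb E\sum\sin^2\gamma_i\le CN\Gamma\ln N .$$
These terms thus contribute at most $CN\sqrt{\ln N}\le CN^2\omega$, which proves (26).

Now take $\alpha=0$ and $\chi=1(|H_0-E|\le\omega)$. Let $\nu_-=\operatorname{Tr}\mathcal K\chi\Pi_0$ and $\nu_+=\operatorname{Tr}\mathcal K\chi(1-\Pi_0)$. Equations (20), (23), (25) and (26) give $\mathbb E[\zeta\nu_-\nu_+]\le C\eta(N\omega)^2$. Hence
$$\mathbb E[\zeta\min(\nu_-,\nu_+)]\le CN\Gamma\eta^{3/8}.\tag{27}$$

*Step 4: almost orthogonal directions have weight near $E$.* The operator $\hat B$ is an average, with density $F_1'$, of differences of spectral projectors. By Lemma 4(b), $\|\hat B\|\le1-2c_1$ for some $c_1>0$, whenever the center is $E$ and the width is small.

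Choose a smooth $g\ge0$ that vanishes on $[0,(1-2c_1)^2]$ and equals $1$ on $[(1-c_1)^2,1]$. Then $g(\hat B^2)=0$ and
$$\pm B\le1-c_1+g(B^2).\tag{28}$$
For the planes counted by $\nu$,
$$\langle p_i,(\Pi_0-\Pi_1)p_i\rangle=-\langle q_i,(\Pi_0-\Pi_1)q_i\rangle\ge1-\eta^2.\tag{29}$$
Summing over these planes and using (24), (28) and Proposition 7 gives the preliminary bound $\|\nu\|_2\le CN\Gamma$.

Let $\Omega$ be the event that $|\bar E_\alpha-E|\le\omega'$ for both $\alpha$. On $\Omega$ we have $\zeta=1$. By (16) and Cauchy–Schwarz, $\mathbb E[\nu1_{\Omega^c}]\le CN\Gamma\eta^{1/16}$.

Let $B$ now have width $\omega'$. Fix $C_1\ge1$ with $2e^{-\pi C_1}\le c_1/4$, and put $\chi_\alpha=1(|H_\alpha-E|\le C_1\omega')$. On $\Omega$,
$$\pm(\Pi_0-\Pi_1-B)\le\chi_0+\chi_1+c_1/4 .$$
Choose $\eta_0$ so small that $\eta^2\le c_1/4$ and $2C_1\omega'\le\omega$. Then
$$\chi_0+\chi_1\le3\chi+2(1-\chi)\chi_1(1-\chi).$$
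Summing (29) over the $p_i$, or over the $q_i$, we obtain on $\Omega$
$$\tfrac12c_1\nu\le\operatorname{Tr}g(B^2)+3\min(\nu_-,\nu_+)+2\|\chi_1(1-\chi)\|_{\rm HS}^2 .$$

By Proposition 7, the first term has expectation at most $CN\Gamma/\ln^2\eta$. The second is bounded by (27). By (11), the third has expectation at most
$$C\sum_{j\ge0}(2^j\omega)^{-2}\,\tau\,\sqrt{\omega'2^j\omega}\;2^j\omega\le C\tau\eta^{1/32}.$$
This proves the proposition. ∎

***The overlap distance: proof of Theorem 1.*** By Lemma 4(b), we can choose $\eta_1\le\eta_0/2$ such that all $\|\mathsf K_{v_k}\|$ and $\sin^2\vartheta_k$ are at most $1-2\eta_1^2$. Take a smooth $g$ with $0\le g(x)\le-\ln(1-x)$, and with equality in the upper bound on $[0,1-\eta_1^2]$.

Then $\operatorname{Tr}g(\mathsf K_{v_k})=-\ln\det(1-\mathsf K_{v_k})$. Also $I_g(\vartheta_k)=\vartheta_k^2/\pi^2$, because for $|\vartheta|<\pi/2$
$$-\frac d{d\vartheta}\int_0^\infty\ln\Big(1-\frac{\sin^2\vartheta}{\cosh^2t}\Big)dt=\int_0^\infty\frac{2\sin2\vartheta\,dt}{\cosh2t+\cos2\vartheta}=2\vartheta .$$

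Let $\mathcal N(\eta)$ count the singular values of $G$ that are at most $\eta$. We have
$$0\le2PD-\sum_ig(1-s_i^2)\le2\mathcal N(\eta_1)\ln\frac1{\eta_1}+2\int_0^{\eta_1}\mathcal N(\eta)\frac{d\eta}\eta.\tag{30}$$
Adding rows to $G$ can only increase its singular values, so $\mathcal N(\eta)\le\nu(2\eta)$. By Proposition 8, the right side of (30) has expectation $O(N\Gamma)$. Together with (5), this proves (3).

For (4), apply (6) to a nonnegative smooth function that vanishes on $[0,1-2\eta_1^2]$ and equals $1$ on $[1-\eta_1^2,1]$. This gives $\mathbb E\mathcal N(\eta_1)\le N\Gamma\varepsilon$, where $\varepsilon=\varepsilon(\delta/\Gamma)$. Hence
$$\mathbb E\mathcal N(\eta)\le CN\Gamma\min(\varepsilon,\ln^{-2}\eta)\qquad(\eta\le\eta_1).$$
The right side of (30) therefore has expectation $O(N\Gamma\sqrt\varepsilon)$. Together with (6), this proves (4). ∎

***Interior windows: proof of Corollary 3.*** Split the orthogonal matrix $U=(\langle\phi_j^1,\phi_i^0\rangle)$ into $3\times3$ blocks, corresponding to indices below, inside and above the windows. Then $G=U_{22}$, and $1-G^TG=Z^TZ$ with $Z=\binom{U_{12}}{U_{32}}$.

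Theorem 2 applies to $(U_{31},U_{32})$ and to $U_{31}$. After the reflection $(H_0,V)\mapsto(-H_0,-V)$, it also applies to $(U_{12},U_{13})$ and to $U_{13}$. Since $b-a\ge\kappa$, it gives
$$\mathbb E\big(\|U_{13}\|_{\rm HS}^2+\|U_{31}\|_{\rm HS}^2\big)\le CN\Gamma .$$

The diagonal blocks of $ZZ^T$ thus differ from those of the two one-sided problems by $O_{L^1}(N\Gamma)$ in trace norm. The off-diagonal block is
$$U_{12}U_{32}^T=-U_{11}U_{31}^T-U_{13}U_{33}^T .$$
It has no first order effect on $\operatorname{Tr}g(ZZ^T)$. Its total effect is therefore at most $C\|g''\|_\infty$ times its squared Hilbert–Schmidt norm. This proves (i).

In case (ii), $\Gamma\to0$ and $N\Gamma\le2\tau$. By (16), with probability tending to one, the spectral sets defining $U_{12}$ and $U_{32}$ are separated by at least $\delta/2$. The Davis–Kahan theorem [19] then bounds the norm of each block by $2\|V\|/\delta$. Hence $2PD=(1+o(1))\|Z\|_{\rm HS}^2$.

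Apply (6) with $g(x)=x$ to the four one-sided blocks above and subtract. Since $\rho_v=(1+O(v))\rho$ as $v\to0$, the result is (1). ∎

To conclude, a bounded perturbation acts on the lower eigenspaces of a GOE matrix as a collection of separate scattering channels, down to the energy scale $\Gamma$. Below that scale, smooth statistics receive a contribution $O(N\Gamma)$, and so does $2PD$ when the phase shifts stay uniformly below $\pi/2$. We have not determined $D$ for larger phase shifts, or for interior windows outside the regime of Corollary 3(ii). Formula (3) is informative only when $\operatorname{Tr}V^2\gg(\ln N)^{-1/2}$. Non-Gaussian ensembles and covariance matrices are not covered.
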